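# Agnostic binary regression with KL loss: the exact limit of combinatorial dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the agnostic sample complexity of binary regression under logarithmic loss is governed by a combinatorial dimension, as it is in classification. We define a dimension that determines the number of samples needed for excess risk $\varepsilon$ to within a factor $\varepsilon^{-1/2}$, up to logarithms. This holds for every class of $[0,1]$-valued hypotheses, with no truncation. We then show that the exponent $1/2$ cannot be improved by any dimension, empirical entropy or Rademacher-type complexity. For every $N$, however large compared to the sample size, there are two classes with identical $N$-point projections whose sample complexities differ by a factor of order $\varepsilon^{-1/2}$. The obstruction persists for convex classes and for the square loss, and it can change the exponent of the minimax rate.

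## 1 Introduction

In binary classification, the VC dimension determines the agnostic sample complexity of every class. One would like a similar theorem for predicting the *probability* of a label, where the standard loss is logarithmic. Avital, Efremenko, Kontorovich, Tolpin and Waggoner [1] studied this problem for Lipschitz hypotheses on a doubling metric space. They bounded the risk through covering numbers after truncating the hypotheses away from $0$ and $1$, and asked for more refined bounds.

We take up the general question: how accurately can the combinatorics of a class predict its agnostic sample complexity?

**Problem setting.** Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be any nonempty class. The learner receives $n\ge1$ iid draws from an unknown distribution $P$ on $\mathcal X\times\{0,1\}$ and returns a function $\hat h:\mathcal X\to[0,1]$, not necessarily in $\mathcal H$. The loss and the risk are
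$$\ell(y,t)=-y\ln t-(1-y)\ln(1-t),\qquad R(h)=\mathbb E_P\,\ell(Y,h(X)).$$
The minimax excess risk and the sample complexity are
$$\mathcal E_n(\mathcal H)=\inf_{\hat h}\sup_P\Big\{\mathbb ER(\hat h)-\inf_{h\in\mathcal H}R(h)\Big\},\qquad \mathsf m_{\mathcal H}(\varepsilon)=\min\{n\ge1:\mathcal E_n(\mathcal H)\le\varepsilon\}.$$
The supremum is over finitely supported $P$ with $\inf_{\mathcal H}R<\infty$. Finite support serves only to avoid measurability assumptions.

**Our contributions.** Section 3 defines a weighted shattering dimension $D_\varepsilon(\mathcal H)$. We prove the following.

- **Two-sided bounds for every class** (Theorems 5.1 and 6.1). With $\bar D=\lceil D_\varepsilon(\mathcal H)+1/\varepsilon\rceil$,
$$\mathsf m_{\mathcal H}\big(C\varepsilon\ln^3\bar D\big)\;\le\;\bar D\;\le\;\frac{64}{\sqrt\varepsilon}\,\mathsf m_{\mathcal H}\Big(\frac{\varepsilon}{200}\Big)+\frac3\varepsilon. \tag{1}$$
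- **No dimension does better** (Theorem 5.2 and Corollary 5.1). The factor $\varepsilon^{-1/2}$ in (1) cannot be replaced by a smaller power for *any* complexity measure determined by projections of bounded size. The bound on the size may grow arbitrarily fast.
- **The exponent of the rate is affected** (Theorem 5.3). For every function $N(\cdot)$ there is a class with $\mathcal E_n=\Omega(n^{-1/3})$ all of whose restrictions to $N(n)$ points have $\mathcal E_n=O(n^{-2/5}\ln^3n)$.

These are statistical results. The learner for general classes is not claimed to be efficient.

## 2 Related Work

The fat-shattering dimension [2] characterizes agnostic learnability for the standard bounded regression losses [3, 4]. Rates are more delicate. For the square loss and empirical entropy $\varepsilon^{-p}$, Rakhlin, Sridharan and Tsybakov [5] obtain the optimal rate $n^{-2/(2+p)}$ when $p<2$. For $p>2$ they obtain the upper bound $n^{-1/p}$, without a matching lower bound.

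For logarithmic loss, Bilodeau, Foster and Roy [6] determine well-specified rates through empirical Hellinger entropy. Finite dictionaries and their mixtures are treated in [7]. In the online setting, sequential entropy does not determine the regret [8], the contextual Shtarkov sum does [9], and square-root entropy does when $p\le2$ [10]. All of these complexity measures depend on boundedly many points. By our results, none of them, and no refinement of the same kind, determines the agnostic iid rate.

Earlier impossibility theorems for dimensions concern other tasks, in which learnability itself has no such characterization [11, 12]. Here learnability does have one, and our counterexamples are finite. Transductive learning is determined by finite projections [13], and Dughmi, Kalayci and York [14] asked whether it is equivalent to iid learning in the agnostic case. Remark 5.3 addresses this question for our loss.

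We borrow several tools. Shattering with prescribed pairs of values is due to Anthony and Bartlett [15] (see also [16]), and Lemma 6.1 is the counting argument of [3] as adapted there. Algorithm 2 combines Shtarkov's distribution [17] with online-to-batch averaging [18]. Chaining bounds for Shtarkov sums appear in [19, 10]. Goldman, Kearns and Schapire [20] observed that *weak* learning is not governed by the VC dimension and that table look-up gives a small advantage. This is the effect we exploit. Our locally sparse random construction is in the tradition of Erdős [21].

## 3 Technical Background

Throughout, $C$ denotes a universal constant that may change from line to line.

**Projections and local measures.** The set of $N$-point projections of $\mathcal H$ is
$$\mathcal P_N(\mathcal H)=\Big\{\,\{(h(x_1),\dots,h(x_N)):h\in\mathcal H\}\;:\;x_1,\dots,x_N\in\mathcal X\Big\}.$$
A complexity measure $\Phi(\mathcal H,\varepsilon)$ is *local* if for all $\varepsilon>0$ and $t<\infty$ there is an $N$ such that $\min\{\Phi(\mathcal H,\varepsilon),t\}$ depends on $\mathcal H$ only through $\mathcal P_N(\mathcal H)$.

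Shattering dimensions and supremum-norm packing numbers are local. So is the first sample size at which a worst-case empirical entropy, a localized or offset Rademacher average, or a Shtarkov sum falls below a given threshold. The sequential versions are local too, since a binary tree of depth $t$ has fewer than $2^t$ nodes.

**A divergence.** For $a,b\in[0,1]$, let
$$\chi(a,b)=\frac{(a-b)^2}{(a+b)(2-a-b)},\qquad \chi(a,a)=0,\qquad \underline a=\min\{a,1-a\}.$$
We have
$$(a-b)^2\le\chi(a,b)\le|a-b|,\qquad\quad \chi(a,b)\le t\ \Longrightarrow\ |a-b|\le2t+2\sqrt{t\,\underline a}. \tag{2}$$
The implication follows from $(a+b)(2-a-b)\le4\underline a+2|a-b|$ by solving a quadratic inequality.

**The dimension.** Let $\varepsilon\le2^{-11}$ be a power of $2$. Write $[t]$ for $t\in[0,1]$ rounded *away from* $1/2$ to a multiple of $\varepsilon^2$. The direction of rounding ensures that
$$\ell(y,t)\le\ell(y,[t])+2\varepsilon^2. \tag{3}$$
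An *$\varepsilon$-cube* of $\mathcal H$ consists of points $x_1,\dots,x_d$ and pairs $a_i<b_i$ with $b_i-a_i\ge\varepsilon$, such that every vector in $\prod_i\{a_i,b_i\}$ equals $([h(x_i)])_{i\le d}$ for some $h\in\mathcal H$. The points are necessarily distinct. Define
$$D_\varepsilon(\mathcal H)=\sup_{\varepsilon\text{-cubes}}\ \sum_{i}\frac{\min\{\chi(a_i,b_i),\varepsilon\}}{\varepsilon^2}.$$
Each summand lies in $[1,1/\varepsilon]$ and takes finitely many values. Hence $D_\varepsilon$ is local, and the supremum is attained when it is finite.

**Gains.** For hypotheses near $1/2$ we recode the labels as $Y\in\{\pm1\}$ and write $h=(1+\varphi)/2$. The *gain* of $h$ is $\ln2-R(h)=\mathbb E\ln(1+Y\varphi(X))$. It satisfies
$$\mathbb E[Y\varphi(X)]-\mathbb E\varphi(X)^2\;\le\;\ln2-R(h)\;\le\;\mathbb E[Y\varphi(X)], \tag{4}$$
where the first inequality assumes $|\varphi|\le1/2$.

## 4 Regression Algorithm

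A family of functions is *$K$-sparse* if there are a partition of $\mathcal X$ into cells and a sign function $\psi:\mathcal X\to\{\pm1\}$ such that every member has the form $\psi\sum_Bc_B\mathbf 1_B$, with $|c_B|\le1$ and at most $K$ nonzero coefficients. A class $\mathcal H$ is *$(\gamma,k)$-simple* if there are two $2k$-sparse families such that every $h\in\mathcal H$ equals $(1+\gamma(g_1+g_2))/2$, with $g_l$ in the $l$-th family.

A simple class can shatter $k$ points at scale $\gamma$. Nevertheless, far fewer than $k$ samples bring its excess risk well below $\gamma$.

**Theorem 4.1.** *If $\mathcal H$ is $(\gamma,k)$-simple and $0<\gamma\le1/2$, then*
$$\mathcal E_n(\mathcal H)\le\begin{cases}C\gamma^{4/3}(k/n)^{2/3},& n\le k,\\[2pt] C\gamma^{4/3}(k/n)^{1/3},& k\le n\le k/\gamma^2.\end{cases} \tag{5}$$

> **Algorithm 1 (shrunken table look-up).**
> 1. Set $r=\max\{1,n/k\}$, $\kappa=5\max\{1,k/n\}$ and $t=\min\{1/4,(\gamma^2\kappa r)^{1/3}\}$.
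> 2. For $l=1,2$, use the partition and sign function of the $l$-th family. For $x$ in a cell $B$ containing $n_B$ sample points, set
> $$\varphi_l(x)=\frac{\psi(x)}{n_B+r}\sum_{i:X_i\in B}\psi(X_i)Y_i.$$
> 3. Return $(1+t\varphi_1+t\varphi_2)/2$.

### 4.1 Analysis of Algorithm 1

**Proof of Theorem 4.1:** Fix $l$. For each cell of positive probability $P_B$, let $\tau_B=\mathbb E[\psi(X)Y\mid X\in B]$. Put
$$A_l=\sum_BP_B\tau_B^2\;\mathbb E\frac{n_B}{n_B+r}.$$
Averaging over the sample and an independent test pair gives
$$\mathbb E[Y\varphi_l(X)]=A_l,\qquad \mathbb E\varphi_l(X)^2\le\sum_BP_B\,\mathbb E\frac{n_B^2\tau_B^2+n_B}{(n_B+r)^2}\le A_l+\frac1{4r}.$$
Since $t\le1/4$, inequality (4) shows that the expected gain of the algorithm is at least $t(A_1+A_2)/2-t^2/r$.

Next we bound the gain of a hypothesis. With $n'\sim\mathrm{Bin}(n-1,P_B)$, Jensen's inequality gives
$$\mathbb E\frac{n_B}{n_B+r}=nP_B\,\mathbb E\frac1{n'+1+r}\ge\frac{nP_B}{nP_B+1+r}.$$
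Applying Cauchy–Schwarz over the at most $2k$ cells on which $g_l\ne0$,
$$\mathbb E[Yg_l(X)]\le\sum P_B|\tau_B|\le\Big(A_l\sum\Big(P_B+\frac{1+r}n\Big)\Big)^{1/2}\le\sqrt{\kappa A_l}.$$
By (4), the excess risk is therefore at most
$$\sum_{l=1}^2\Big(\gamma\sqrt{\kappa A_l}-\frac{tA_l}2\Big)+\frac{t^2}r\;\le\;\frac{\gamma^2\kappa}t+\frac{t^2}r\;\le\;4\gamma^2\kappa+2(\gamma^2\kappa)^{2/3}r^{-1/3}.$$
This proves (5) for $\gamma^2k\le n\le k/\gamma^2$. For $n<\gamma^2k$, the bound holds because the algorithm's loss never exceeds $\ln4$. $\square$

### 4.2 A learner for arbitrary classes

Let $m=n+1$. For $\mathbf x\in\mathcal X^m$ and $\mathbf y\in\{0,1\}^m$, define
$$p_h(\mathbf y\mid\mathbf x)=\prod_ie^{-\ell(y_i,h(x_i))},\quad S(\mathbf x)=\sum_{\mathbf y}\sup_{h\in\mathcal H}p_h(\mathbf y\mid\mathbf x),\quad Q_{\mathbf x}(\mathbf y)=\frac{\sup_{h\in\mathcal H}p_h(\mathbf y\mid\mathbf x)}{S(\mathbf x)}.$$

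> **Algorithm 2 (averaged normalized maximum likelihood).** Given a query $x$:
> 1. For each $t\le m$, form $\mathbf x^{t}=(X_1,\dots,X_{t-1},x,X_t,\dots,X_n)$.
> 2. Set $q_t(x)=Q_{\mathbf x^{t}}(y_t=1\mid y_1=Y_1,\dots,y_{t-1}=Y_{t-1})$, or $1/2$ if the condition has probability zero.
> 3. Predict $\frac1m\sum_tq_t(x)$.

**Lemma 4.1.** *Algorithm 2 has expected excess risk at most $\frac1m\sup_{\mathbf x}\ln S(\mathbf x)$. In particular, $\mathcal E_n(\mathcal H)\le\frac1m\ln|\mathcal H|$.*

**Proof:** Inserting the test pair at position $t$ produces a sequence $(\mathbf X,\mathbf Y)$ whose law does not depend on $t$. By convexity of the loss and the chain rule, for every $h\in\mathcal H$,
$$m\,\mathbb ER(\hat h)\le-\mathbb E\ln Q_{\mathbf X}(\mathbf Y)\le\mathbb E\ln S(\mathbf X)+mR(h).$$
The second claim follows from $S\le|\mathcal H|$. $\square$

## 5 Lower bound

We first show that a large dimension forces a large sample complexity. We then show that the remaining gap is inherent.

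### 5.1 A lower bound for every class

**Theorem 5.1.** *If $1\le n\le\frac{\sqrt\varepsilon}{64}\big(D_\varepsilon(\mathcal H)-1/\varepsilon\big)$, then $\mathcal E_n(\mathcal H)>\varepsilon/200$.*

We draw a random vertex of a cube and bias the labels towards it, often by more than the class can express. The learner could profit from this bias by memorizing the sample, as Algorithm 1 does. To prevent this, we add *decoys*: heavier atoms whose labels carry no information. A point that has appeared in the sample is then likely to be a decoy.

**Proof:** Take an $\varepsilon$-cube on points $x_0,\dots,x_d$ whose total weight $U$ satisfies $n\le\frac{\sqrt\varepsilon}{64}(U-1/\varepsilon)$. For $i\ge1$, put
$$s_i=\frac{a_i+b_i}2,\qquad \gamma_i=\frac{b_i-a_i}2\ge\frac\varepsilon2,\qquad v_i=s_i(1-s_i),\qquad \chi_i=\frac{\gamma_i^2}{v_i}=\chi(a_i,b_i).$$
Call $i$ *wide* if $\chi_i>\varepsilon/16$, and *narrow* otherwise. Define the following parameters, where $w_i=\omega_i/\sum_{j\ge1}\omega_j$.

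| | weight $\omega_i$ | mass $\mu_i$ | bias $\delta_i$ | $\alpha_i=\delta_i^2/v_i$ |
|---|---|---|---|---|
| wide | $1/\varepsilon$ | $w_i\varepsilon/(2\chi_i)$ | $\gamma_i$ | $\chi_i$ |
| narrow | $\chi_i\varepsilon^{-3/2}$ | $w_i$ | $\varepsilon v_i/(2\gamma_i)$ | $\varepsilon^2/(4\chi_i)$ |

In both cases $\gamma_i\le\delta_i\le\underline{s_i}$ and $\mu_i\gamma_i\delta_i/v_i=w_i\varepsilon/2$. Since $\sum_{j\ge1}\omega_j\ge\sqrt\varepsilon(U-1/\varepsilon)$, we have $nw_i\le\omega_i/64$. With $\lambda_i=n\mu_i$, it follows that
$$\lambda_i\alpha_i\le\frac1{128}\quad\text{(wide)},\qquad\quad\lambda_i\alpha_i\le\frac{\sqrt\varepsilon}{256}\quad\text{(narrow)}. \tag{6}$$

Draw independently uniform signs $\sigma_i$ and flags $\beta_i\in\{0,1\}$. For narrow $i$, let $\mathbb P(\beta_i=1)=\min\{1,\lambda_i\}$. For wide $i$, let $\beta_i=0$. Let $\Pi$ be the finite measure on $\mathcal X\times\{0,1\}$ with three parts:

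- *padding:* mass $1$ at $x_0$, with labels $\mathrm{Ber}(a_0)$;
- *signal:* mass $\mu_i$ at $x_i$, with labels $\mathrm{Ber}(s_i+\sigma_i\delta_i)$;
- *decoys:* mass $\beta_i/n$ at $x_i$, with labels $\mathrm{Ber}(s_i)$.

Its total mass $W$ does not depend on $\sigma$. It satisfies $W\ge1$ and $\mathbb EW\le9$. With $s(x_0)=a_0$ and $s(x_i)=s_i$, define
$$\Gamma(h)=\int\big(\ell(y,s(x))-\ell(y,h(x))\big)\,d\Pi.$$

Suppose a learner has expected excess risk at most $\zeta\ge0$ under every distribution. Observe a Poisson process of intensity $n\Pi$. If it has at least $n$ points, run the learner on $n$ of them chosen at random. Otherwise return $s$. Call the result $\tilde h$.

The two claims below give $\varepsilon/16-9(\zeta+2\varepsilon^2)\le\varepsilon/128$. As $\varepsilon\le2^{-11}$, this forces $\zeta\ge\varepsilon/197$. $\square$

**Claim 5.1.** $\mathbb E\Gamma(\tilde h)\ge\varepsilon/16-9(\zeta+2\varepsilon^2)$.

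**Proof:** Choose $h_\sigma\in\mathcal H$ whose rounded values are $a_0$ at $x_0$ and $s_i+\sigma_i\gamma_i$ at $x_i$. Fix $i\ge1$ and drop the index. Let $G(\delta)$ be the expected decrease in loss from predicting $s+\sigma\gamma$ in place of $s$, when $\sigma$ is uniform and the label is $\mathrm{Ber}(s+\sigma\delta)$.

The inequality $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ gives $G(\gamma)\ge\gamma^2/(2v)$. For narrow $i$ we have $\gamma/v=\chi/\gamma\le1/8$. In that case $G$ is affine, with slope
$$\operatorname{artanh}\frac\gamma s+\operatorname{artanh}\frac\gamma{1-s}\ge\frac\gamma v,$$
and
$$G(0)=\frac s2\ln\Big(1-\frac{\gamma^2}{s^2}\Big)+\frac{1-s}2\ln\Big(1-\frac{\gamma^2}{(1-s)^2}\Big)\ge-\chi\ge-\frac\varepsilon{16}.$$
Thus $G(\delta)\ge\gamma\delta/(2v)$ for both wide and narrow $i$. For fixed flags, it follows that
$$\mathbb E_\sigma\Gamma([h_\sigma])\ge\frac\varepsilon4-\frac\varepsilon{16}\sum_i\frac{\beta_i}n.$$

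The learner is run with probability $\mathbb P(\mathrm{Poi}(nW)\ge n)\in[1/2,1]$, which does not depend on $\sigma$. When it is run, its input is iid from $\Pi/W$. By (3), its output then has expected $\Gamma$ at least $\Gamma([h_\sigma])-W(\zeta+2\varepsilon^2)$. When it is not run, $\Gamma(\tilde h)=0$. Hence
$$\mathbb E[\Gamma(\tilde h)\mid\beta]\ge\frac\varepsilon8-\frac\varepsilon{16}\sum_i\frac{\beta_i}n-W(\zeta+2\varepsilon^2).$$
Now use $\mathbb E\sum_i\beta_i/n\le1$ and $\mathbb EW\le9$. $\square$

**Claim 5.2.** *Every predictor $\tilde h$ computed from the Poisson sample has $\mathbb E\Gamma(\tilde h)\le\varepsilon/128$.*

**Proof:** The contribution of $x_0$ is nonpositive. Fix $i\ge1$ and drop the index. Given $\sigma$ and $\beta$, the numbers of ones and zeros at $x_i$ are independent Poisson variables with means
$$\lambda(s+\sigma\delta)+\beta s\qquad\text{and}\qquad\lambda(1-s-\sigma\delta)+\beta(1-s).$$
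Let $\bar\sigma$ and $\bar\beta$ be the posterior means. By independence across points, they depend only on these two counts.

Put $M=\lambda+\bar\beta$. Conditionally on the data, the best prediction at $x_i$ is $s+\lambda\delta\bar\sigma/M$. Its contribution to $\Gamma$ is
$$\frac Mn\,\mathrm{KL}\big(\mathrm{Ber}(s+\lambda\delta\bar\sigma/M)\,\big\|\,\mathrm{Ber}(s)\big)\le\frac{\mu\lambda\alpha\,\bar\sigma^2}M, \tag{7}$$
where we bounded KL by the chi-square divergence. By Pinsker's inequality and data processing,
$$\mathbb E\bar\sigma^2\le2I(\sigma;\text{signal counts})\le2\lambda\,\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(s+\sigma\delta)\,\|\,\mathrm{Ber}(s)\big)\le2\lambda\alpha.$$

If $i$ is wide, then $M=\lambda$. By (6), the mean of (7) is at most $2(\mu\alpha)(\lambda\alpha)\le w\varepsilon/128$.

Suppose $i$ is narrow. If $x_i$ was not observed, then $\bar\sigma=0$. If it was observed, we claim that $\bar\beta\ge1/7$. This is clear for $\lambda\ge1$. For $\lambda<1$ and either value of $\sigma$, the likelihood ratio of $\beta=1$ to $\beta=0$ is at least $e^{-1}(1+1/(2\lambda))$, because $\delta\le\underline s$. The prior odds are at least $\lambda$, so the posterior odds are at least $1/(2e)$, which proves the claim.

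The mean of (7) for narrow $i$ is therefore at most $14\mu(\lambda\alpha)^2\le w\varepsilon/128$. Summing over $i$ completes the proof. $\square$

### 5.2 Bounded projections do not determine the risk

**Theorem 5.2.** *For every $0<\gamma\le1/2$ and all integers $k\ge2$ and $N\ge1$, there are classes $\mathcal F,\mathcal G$ on finite domains, with values in $\{\frac{1-\gamma}2,\frac12,\frac{1+\gamma}2\}$, such that:*

1. *$\mathcal P_N(\mathcal F)=\mathcal P_N(\mathcal G)$;*
2. *$\mathcal E_n(\mathcal F)\ge\gamma/2$ for all $n<k$;*
3. *$\mathcal G$ is $(\gamma,k)$-simple, and hence satisfies (5).*

Thus, for $k\ge\gamma^{-1/2}$, excess risk $\gamma/4$ requires $k$ samples for $\mathcal F$ and only $O(k\sqrt\gamma)$ samples for $\mathcal G$. Alternatively, taking $n=k-1$ and $\gamma=n^{-3/4}$ gives excess risks $\Omega(n^{-3/4})$ and $O(1/n)$.

**Proof:** Let $M=\lceil4k^2/\gamma\rceil$ and let $q$ be large. The domain is $\mathcal X_0=\{1,\dots,M\}\times\{1,\dots,q\}$. A *word* is a sequence $(c_j,\sigma_j)_{j\le M}$ with $c_j\in\{1,\dots,q\}$ and $\sigma_j\in\{\pm1\}$. It defines the function
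$$g(j,c)=\sigma_j\mathbf 1\{c=c_j\}.$$
Draw $q^{k+1}$ independent uniform words, and let $\mathcal F_0$ consist of the corresponding hypotheses $(1+\gamma g)/2$. A word is *incident* to the points of its support.

With probability tending to one as $q\to\infty$, the list of words has two properties.

**(A)** On any $k$ distinct positions, each of the $(2q)^k$ patterns has relative frequency within a factor $1\pm\gamma/8$ of $(2q)^{-k}$.

**(B)** Any $t\le N+1$ words and any $s\le N$ points have at most $(k+1)t+s$ incidences.

For (A), each count is binomial with mean $q/2^k$, and the number of counts is polynomial in $q$. The Chernoff bound applies.

For (B), any $u$ prescribed incidences occur with probability at most $q^{-u}$. For given $t,s$, the failure probability is thus at most
$$q^{(k+1)t}\,(Mq)^s\,2^{ts}\,q^{-(k+1)t-s-1}=M^s2^{ts}/q.$$

Fix a list with both properties. Claim 5.3 below shows that $\mathcal F_0$ is hard to learn. Claim 5.4 shows that its small restrictions are simple.

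The *disjoint union* of classes is formed on the disjoint union of their domains. We extend each hypothesis by $1/2$ and add the constant hypothesis $1/2$. This operation preserves $(\gamma,k)$-simplicity.

Let $\mathcal G$ be the disjoint union of $N$ copies of $\mathcal F_0|_T$ for every nonempty $T\subseteq\mathcal X_0$ with $|T|\le N$. Let $\mathcal F$ be the disjoint union of $\mathcal F_0$ and $\mathcal G$. Statements 2 and 3 follow from the claims.

For statement 1, every projection of $\mathcal G$ is a projection of $\mathcal F$. Conversely, suppose an $N$-tuple meets $\mathcal X_0$ in a nonempty set $T$. At least one copy of $\mathcal F_0|_T$ is untouched by the tuple. Moving the points of $T$ to that copy gives the same projection in $\mathcal G$. $\square$

**Claim 5.3.** $\mathcal E_n(\mathcal F_0)\ge\gamma/2$ *for* $n<k$.

**Proof:** Choose a word uniformly from the list. Let $P$ be uniform on its $M$ labeled points $((j,c_j),\sigma_j)$. The corresponding hypothesis has gain $\ln(1+\gamma)\ge3\gamma/4$.

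By (4), the learner's gain is at most $\mathbb E[Y\hat\varphi(X)]$, where $|\hat\varphi|\le1$. The $n+1\le k$ positions of the training and test points fail to be distinct with probability at most $k^2/(2M)\le\gamma/8$.

Condition on distinct positions. If the symbols there were exactly uniform, $Y\hat\varphi(X)$ would have mean zero. By (A), its mean is at most $\gamma/8$. The learner's average gain is therefore at most $\gamma/4$. $\square$

**Claim 5.4.** *If $|T|\le N$, then $\mathcal F_0|_T$ is $(\gamma,k)$-simple. If $N\ge10(k+1)$, then every cube of $\mathcal F_0$ has fewer than $10(k+1)$ points.*

**Proof:** Let $T_g$ be the support in $T$ of the word $g$, and call $g$ *large* if $|T_g|>k+1$. By (B), there are at most $N$ large words. Again by (B), every collection $I$ of large words satisfies
$$\sum_{g\in I}\big(|T_g|-k-1\big)\le\Big|\bigcup_{g\in I}T_g\Big|.$$
Apply Hall's marriage theorem with $|T_g|-k-1$ copies of each large word. It gives pairwise disjoint sets $B_g\subseteq T_g$ with $|T_g\setminus B_g|=k+1$.

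Use the sets $B_g$ as cells, with $\psi=g$ on $B_g$, and make the remaining points singleton cells. On $T$, every word is then the sum of two functions. One is supported on at most $k+1\le2k$ points. The other is zero or $\psi\mathbf 1_B$ for a single cell $B$. This proves simplicity.

The same decomposition shows that $d=10(k+1)$ points carry at most $(d+1)(2ed/(k+1))^{k+1}<2^d$ patterns. $\square$

### 5.3 Optimality of the exponent

**Corollary 5.1.** *Let $a,b,p\ge0$ satisfy $a+3b/2<1/2$. There is no local measure $\Phi$ such that*
$$\mathsf m_{\mathcal H}(\varepsilon)\le\Phi(\mathcal H,\varepsilon)\le\varepsilon^{-a}\,\mathsf m_{\mathcal H}(\varepsilon^{1+b})+\varepsilon^{-p}$$
*for all finite classes $\mathcal H$ and all sufficiently small dyadic $\varepsilon$.*

**Proof:** Apply Theorem 5.2 with $\gamma=4\varepsilon$ and $k=\lceil\varepsilon^{-p-1}\rceil$. Choose $N$ so that $\mathcal P_N$ determines $\min\{\Phi(\cdot,\varepsilon),k\}$. Since $\mathsf m_{\mathcal F}(\varepsilon)\ge k$, we obtain $\Phi(\mathcal G,\varepsilon)\ge k$.

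On the other hand, (5) gives $\mathsf m_{\mathcal G}(\varepsilon^{1+b})\le Ck\varepsilon^{1/2-3b/2}+1$ for small $\varepsilon$. The assumed upper bound on $\Phi(\mathcal G,\varepsilon)$ is then $o(k)$, a contradiction. $\square$

The sample sizes in this proof are polynomial in $1/\varepsilon$. Logarithms of the sample size, such as those in (1), are therefore absorbed by $a$ and $b$. Together, (1) and Corollary 5.1 show that $1/2$ is the optimal exponent.

The obstruction also occurs within one class, at all sample sizes. The proof is in the Appendix.

**Theorem 5.3.** *For every function $N:\mathbb N\to\mathbb N$ there is a class $\mathcal H$ with values in $[1/4,3/4]$ such that, for all $n\ge2$,*
$$\mathcal E_n(\mathcal H)\ge\tfrac14n^{-1/3},\qquad\quad\sup_{|T|\le N(n)}\mathcal E_n(\mathcal H|_T)\le Cn^{-2/5}\ln^3n.$$

**Remark 5.1 (square loss and convex classes).** Under the loss $2(y-t)^2$, the gain over the constant $1/2$ is $\mathbb E[Y\varphi]-\frac12\mathbb E\varphi^2$. This satisfies (4), and the hypothesis in Claim 5.3 still gains at least $3\gamma/4$. Hence Theorem 5.2 and Corollary 5.1 hold for the square loss as well.

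Passing to convex hulls preserves equality of projections and the lower bound. It also preserves (5), whose proof bounds a linear functional of the hypothesis.

**Remark 5.2 (unlabeled data).** Give the learner for $\mathcal F$ an additional $N-n-1$ unlabeled points. For each query, let $T$ consist of all $N$ available points, including the query, and run Algorithm 1 for the simple class $\mathcal F|_T$.

Condition on the pool of $N$ labeled pairs. The training and test pairs are drawn from it without replacement, and their law is within total variation $(n+1)^2/N$ of iid sampling from the pool. The excess risk is therefore at most the bound (5) plus $O(n^2/N)$. Thus unlabeled data can reduce the worst-case number of labels by a factor of order $\varepsilon^{-1/2}$.

**Remark 5.3 (transductive learning).** In the model of [14], the learner predicts one uniformly chosen label of a fixed labeled sequence from the others. For $N\ge k$, property (A) gives $k$ points on which $\mathcal G$ realizes every sign pattern. Uniform random labels on these points force transductive excess loss at least $\ln(1+\gamma)$.

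The transductive and iid sample complexities of $\mathcal G$ therefore differ by a factor of order at least $\varepsilon^{-1/2}$, where $\varepsilon=\gamma/4$. The proof of Lemma 4.1 needs only exchangeability, so Theorem 6.1 also holds transductively. By (1), this separation is the largest possible, up to the logarithmic and additive terms there.

## 6 Upper bound

This section proves the left inequality of (1).

**Theorem 6.1.** *If $n\ge D_\varepsilon(\mathcal H)+1/\varepsilon$, then Algorithm 2 has expected excess risk at most*
$$C\varepsilon\big(\ln^2n+\ln^3(1/\varepsilon)\big).$$

### 6.1 Covering numbers

Consider an alphabet of size $A\ge2$ in which some unordered pairs of distinct letters are declared *far*. A *far cube* of a set $V$ of length-$m$ vectors is a set of coordinates, each assigned a far pair, on which $V$ realizes every choice of one letter from each pair.

**Lemma 6.1.** *Suppose every far cube of $V$ has at most $d$ coordinates. Then there is $V'\subseteq V$ with $\ln|V'|\le3d\ln^2(2mA^2)$ such that each $v\in V$ has some $v'\in V'$ that is far from it in no coordinate.*

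See the Appendix for the proof.

### 6.2 Chaining

**Proof of Theorem 6.1:** Fix $\mathbf x\in\mathcal X^m$, where $m=n+1$, and identify each hypothesis with its vector of values. By Lemma 4.1, it suffices to bound $\ln S(\mathbf x)$. Set
$$J=\log_2(1/\varepsilon),\quad K=J+1,\quad \theta=512K^3\varepsilon,\quad \Lambda=\ln\big(2m(\varepsilon^{-2}+1)^2\big)\le C\ln n.$$
We may assume $\theta\le1/2$, since otherwise $\ln S\le m\ln2$ suffices.

*Nets.* Let $V$ be the set of rounded vectors $[h]$. For $0\le j\le J$, put $t_j=2^{-j}\varepsilon$. Declare $a,b$ far at level $j$ if $|a-b|\ge\varepsilon$ and $\chi(a,b)\ge t_j$.

A far cube at level $j$ is an $\varepsilon$-cube in which each point has weight at least $t_j/\varepsilon^2$. It therefore has at most $n\varepsilon^2/t_j$ coordinates. Lemma 6.1 gives nets $V_j$ with
$$\ln|V_j|\le3\Lambda^2n\varepsilon^2/t_j. \tag{8}$$
For $v=[h]$, let $v^j\in V_j$ be its representative. By (2), $\chi(v_i,v_i^0)<\varepsilon$ and $|v_i-v_i^J|<\varepsilon$ for all $i$.

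*Linearization.* Fix $g\in V_0$, and let $\mathcal H_g$ consist of the hypotheses with $v^0=g$. Let $\bar g$ be $g$ clipped to $[\theta,1-\theta]$, and put $\nu_i=\bar g_i(1-\bar g_i)\ge\theta/2$. For independent $y_i\sim\mathrm{Ber}(\bar g_i)$, define $\xi_i=(y_i-\bar g_i)/\nu_i$.

The likelihood ratio of $h$ to $\bar g$ at coordinate $i$ is exactly $1+(h_i-\bar g_i)\xi_i$. Moreover, $(g_i-\bar g_i)\xi_i\le2\theta$ for either label. Hence
$$\sum_{\mathbf y}\sup_{h\in\mathcal H_g}p_h(\mathbf y\mid\mathbf x)\le e^{2\theta m}\;\mathbb E\exp\Big(\sup_{h\in\mathcal H_g}\langle h-g,\xi\rangle\Big). \tag{9}$$
We have $\mathbb E\xi_i=0$, $\mathbb E|\xi_i|=2$, $\mathbb E\xi_i^2=1/\nu_i$ and $|\xi_i|\le1/\nu_i$. Therefore, for $|u|\le\nu_i$,
$$\ln\mathbb Ee^{u\xi_i}\le u^2/\nu_i,\qquad\quad\ln\mathbb Ee^{|u\xi_i|}\le4|u|. \tag{10}$$

*Increments.* For $h\in\mathcal H_g$, inequality (2) gives $\underline{v_i}\le2\underline{g_i}+3\varepsilon\le9\nu_i$. A second application gives $|v_i-v_i^j|\le2\varepsilon+6\sqrt{t_j\nu_i}$. So the increments $\Delta^j=v^j-v^{j-1}$ satisfy
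$$|\Delta_i^j|\le4\varepsilon+15\sqrt{t_j\nu_i}.$$
Let $I_j=\{i:\sqrt{t_j\nu_i}\ge16K\varepsilon\}$. Then $|\Delta^j_i|\le16\sqrt{t_j\nu_i}$ on $I_j$, and $|\Delta^j_i|\le256K\varepsilon$ off $I_j$. Since $|h_i-v_i^J|\le2\varepsilon$, the supremum in (9) is at most $Z_0+\dots+Z_J$, where
$$Z_0=256K^2\varepsilon\sum_i|\xi_i|,\qquad\quad Z_j=\max_{h\in\mathcal H_g}\sum_{i\in I_j}\Delta_i^j\xi_i\quad(j\ge1).$$

*Exponential moments.* By Hölder's inequality,
$$\ln\mathbb Ee^{Z_0+\dots+Z_J}\le\sum_{j=0}^J\frac1K\ln\mathbb Ee^{KZ_j}.$$
Since $256K^3\varepsilon\le\nu_i$, inequality (10) bounds the term $j=0$ by $1024K^2\varepsilon m$.

For $j\ge1$, let $\lambda_j=K\varepsilon/t_j\ge K$. The definition of $I_j$ ensures $\lambda_j|\Delta_i^j|\le\nu_i$ there. The maximum defining $Z_j$ involves at most $|V_j||V_{j-1}|$ vectors. By Jensen's inequality, (8) and (10),
$$\frac1K\ln\mathbb Ee^{KZ_j}\le\frac1{\lambda_j}\ln\mathbb Ee^{\lambda_jZ_j}\le\frac{6\Lambda^2n\varepsilon^2}{\lambda_jt_j}+256\lambda_jt_jm=\frac{6\Lambda^2n\varepsilon}K+256K\varepsilon m.$$

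Sum these bounds over $j$, and then sum (9) over $g\in V_0$, using $\ln|V_0|\le3\Lambda^2n\varepsilon$. We obtain $\ln S(\mathbf x)\le Cm\varepsilon(\Lambda^2+K^3)$. $\square$

### 6.3 Truncation and Lipschitz classes

The truncation level $\theta$ appears only in the analysis, where it is applied to the centers of the coarsest net. The learner competes with the untruncated class. This is consistent with the lower bounds of [1], which concern empirical risk minimization.

As an example, let $\mathcal H$ be the $L$-Lipschitz class, $L\ge1$, on a space of diameter $1$ and doubling dimension $d$. Two points of an $\varepsilon$-cube satisfy $\max\{b_i-a_j,\,b_j-a_i\}\ge\varepsilon$, so they are at distance at least $\varepsilon/(2L)$. Hence $D_\varepsilon\le(CL/\varepsilon)^d/\varepsilon$, and Theorem 6.1 gives
$$\mathcal E_n(\mathcal H)=O\big((L^d/n)^{1/(d+1)}\ln^3n\big).$$
This has no factor $1/\theta$, unlike the bound of [1]. Up to logarithms it recovers the rate known for $[0,1]^d$ [8].

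By Theorem 5.2, any sharper general theory must use information that projections of bounded size do not contain. Finding a tractable invariant of that kind remains open.

## A Deferred proofs

### A.1 Proof of Theorem 5.3

We may assume that $N(\cdot)$ is nondecreasing. For $j\ge1$, let $\mathcal F_j$ be the class $\mathcal F_0$ of Section 5.2, built with the parameters
$$\gamma_j=2^{-j},\qquad k_j=8^j,\qquad N_j=\max\{N(3\cdot32^j),\,20k_j\}.$$
Let $\mathcal H$ be the disjoint union of these classes. Claim 5.3, applied to the least $j$ with $8^j>n$, gives $\mathcal E_n(\mathcal H)\ge\gamma_j/2\ge n^{-1/3}/4$.

For the upper bound, fix $T$ with $|T|\le N(n)$ and put $u=\lfloor n/2\rfloor$. We may assume that $n$ exceeds a universal constant. Regard each $\mathcal F_j$ as a class on the whole domain. We bound $\mathcal E_u(\mathcal F_j|_T)$ in three ranges.

- **$\gamma_j>u^{-1/5}$.** Here $k_j<u^{3/5}$, and Claim 5.4 gives $D_\varepsilon(\mathcal F_j)\le20u^{3/5}/\varepsilon$. Apply Theorem 6.1 with a dyadic $\varepsilon\in[21u^{-2/5},42u^{-2/5}]$. The excess risk is at most $Cu^{-2/5}\ln^3u$.
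- **$u^{-2/5}<\gamma_j\le u^{-1/5}$.** Here $u\le32^j=k_j/\gamma_j^2$. Hence $|T|\le N_j$, and the restriction is simple by Claim 5.4. The two bounds in (5) equal $C(\gamma_ju)^{-2/3}$ and $C(\gamma_j/u)^{1/3}$. Both are at most $Cu^{-2/5}$.
- **$\gamma_j\le u^{-2/5}$.** By (4), the constant $1/2$ has excess risk at most $u^{-2/5}$ against all these classes at once.

This gives $O(\ln n)$ learners. Train them on the first $u$ examples, and apply Algorithm 2 to their outputs using the remaining examples. By Lemma 4.1, the last step adds at most $C(\ln n)/n$ to the excess risk. $\square$

### A.2 Proof of Lemma 6.1

Call a set of vectors *separated* if any two distinct members are far in some coordinate. A maximal separated set $V'\subseteq V$ has the required covering property. If $d=0$, it has at most one member, so assume $d\ge1$. Put $b=2mA^2$.

We show by induction on $t$ that a separated set with at least $b^t$ members has at least $2^t$ far cubes, counting the empty cube. The case $t=0$ is clear.

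For $t\ge1$, group the members into at least $b^t/3$ disjoint pairs. Each pair is far at some coordinate, and there are at most $mA^2/2$ choices of a coordinate and a far pair of letters. Hence at least $b^{t-1}$ of the pairs share a coordinate $i$ and letters $\{a,a'\}$.

The members with letter $a$ at $i$ therefore have at least $2^{t-1}$ far cubes, and so do the members with letter $a'$. None of these cubes uses coordinate $i$. Each cube common to the two subsets yields an additional cube by adjoining $(i,\{a,a'\})$. The total is at least $2^t$, which completes the induction.

There are at most $b^d$ possible far cubes with at most $d$ coordinates. Thus $\lfloor\log_b|V'|\rfloor\le d\log_2b$, and
$$\ln|V'|\le(d\log_2b+1)\ln b\le3d\ln^2b.\qquad\square$$
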